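# Sharp Path Thresholds for the Nearest Neighbor Upper Estimator of Bermudan Option Prices in High-Dimensional Product Models

Claude

*Autonomous unpublished manuscript*

Agarwal and Juneja [2015] proposed an upper biased estimator of Bermudan option prices which averages over nearest neighbors with likelihood ratio weights. We determine what this estimator computes in high dimension and how far a better choice of neighbors can improve it. The underlying process has $d$ independent, identically distributed coordinates with positive transition densities and finite relative entropies. Payoffs are arbitrary functions with values in $[0,1]$, the number $T$ of exercise dates is fixed, and the number of paths is $M=e^{\alpha d+o(d)}$ as $d\to\infty$. For a fixed bandwidth and all but finitely many $\alpha$, the estimator approaches the price of an explicit modified contract. In this contract some dates may carry foresight, some exercise rights may be added instead of compared, and the last dates may be lost. In particular, the estimator can lie below the true price with probability tending to one. We then find, for every contract and all but finitely many $\alpha$, the smallest asymptotic mean over all nonnegative, normalized, nonanticipating neighbor weights, and a kernel which attains it. In the Black–Scholes model with equally spaced dates, the resulting threshold for vanishing worst-case bias is $M=(Te^{1-1/T})^{d/2+o(d)}$.

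*Keywords*: Bermudan option; nearest neighbor estimation; stochastic mesh; likelihood ratio; phase transition.

Subject Classification: 65C05, 60G40, 91G60

## 1. Introduction

A Bermudan option may be exercised once, at a date which its holder selects from a finite list. When many assets are involved, its price is usually computed by simulation. Any exercise policy yields a lower bound on the price. To judge that policy one also needs an upper bound, and this is the harder half of the problem.

Let $X_0,\dots,X_T$ be a Markov process in $\mathbb R^d$ under the risk-neutral measure, with $X_0$ fixed. A *contract* is a list of measurable discounted payoffs $g_1,\dots,g_T$ with values in $[0,1]$. We put $g_0=0$. The price $V_0$ is given by

$$V_T=g_T,\qquad V_l(x)=\max\{g_l(x),\ \mathbb E[V_{l+1}(X_{l+1})\mid X_l=x]\}.\tag{1}$$

The stochastic mesh of Broadie and Glasserman [2004] replaces the conditional expectation in (1) by a likelihood ratio weighted sum over $M$ simulated paths, which gives an upper biased estimator. They observed that the variance can build up from date to date, and proposed average density weights as a remedy. Error bounds for mesh estimators were given by Avramidis and Matzinger [2004] and Belomestny *et al.* [2020]. Agarwal and Juneja [2015, Eq. (14)] restricted the sum to neighbors of the current state and used the ratio of two transition densities as the weight. They proved that the mean of this estimator is at least $V_0$, and proposed it for the upper end of a confidence interval. Their convergence rates concern only their lower biased estimator.

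More is known about a single weighted average. Bengtsson *et al.* [2008] showed that importance weights collapse in high dimension. Chatterjee and Diaconis [2018] showed that the required sample size is the exponential of a relative entropy, when the log likelihood ratio is concentrated. Biroli and Mézard [2024] and Zavatone-Veth and Pehlevan [2024] studied kernel estimators with $e^{\alpha d}$ observations through the random energy model of Derrida [1981]. Option pricing composes several dependent averages, with a maximum between each two. A weight which is negligible at one date may then reappear at an earlier one. We know of no earlier result which identifies the limit of a mesh estimator in this regime.

We treat models with $d$ independent, identically distributed (i.i.d.) coordinates, fixed $T$ and $M=e^{\alpha d+o(d)}$, under Assumptions 1 and 2 below. Our contributions are:

(1) The limit in probability and the limit of the mean of the Agarwal–Juneja upper estimator, uniformly over contracts, for a fixed bandwidth and all but finitely many $\alpha$ (Proposition 1).

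(2) A lower bound on the mean which holds for every nonnegative, normalized, nonanticipating weighting of the neighbors, and one kernel which attains it for all contracts (Proposition 2).

(3) The exact optimal exponent in the Black–Scholes model with equally spaced dates (Corollary 2).

(4) A proof that their inequality for the mean cannot be strengthened to a bound holding with high probability. For Brownian motion this fails at every fixed bandwidth, on an interval of $\alpha$, once $T$ is large (Proposition 4).

The main results are stated in Secs. 2 and 3 and illustrated in Sec. 4. Section 5 lists open questions, and Appendix A contains the proofs.

## 2. The Upper Biased Estimator in High Dimension

Throughout, $T\ge2$ is fixed, $d\to\infty$ and $d^{-1}\log M\to\alpha\in(0,\infty)$. The contract may depend on $d$ in any way. All $o(1)$ terms in this limit are uniform over contracts.

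**Assumption 1.** The coordinates of $X$ are independent copies of a Markov chain $Y$ on an open interval $E$. The chain does not depend on $d$, starts from a fixed point, and has strictly positive transition densities $f_l(x,y)$ from date $l$ to date $l+1$.

We write $f_l(x)$ for the density of $Y_l$. When a density or kernel is applied to vectors, we mean its product over the $d$ coordinates.

Let $X^1,\dots,X^M$ be independent paths, and let $\mathcal F_l$ be generated by all of them up to date $l$. *Neighbor weights* are $\mathcal F_l$-measurable numbers $\pi_l^{jk}\ge0$ with $\sum_k\pi_l^{jk}=1$. They define $M\times M$ matrices

$$W_l^{jk}=\pi_l^{jk}\,\frac{f_l(X_l^j,X_{l+1}^k)}{f_l(X_l^k,X_{l+1}^k)},\qquad 1\le l<T.\tag{2}$$

Let $W_0$ be the row vector with entries $1/M$. We identify a function of a path with the vector of its $M$ sampled values, and we abbreviate $g_l(X_l)$ to $g_l$. The estimator $\tilde V_0$ is defined by

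$$\tilde V_T=g_T,\qquad \tilde V_l=\max\{g_l,\ W_l\tilde V_{l+1}\},\quad 0\le l<T.\tag{3}$$

In this section the weights come from measurable kernels $K_l:E^2\to[0,1]$ which satisfy $K_l(x,x)=1$ and do not depend on $d$:

$$\pi_l^{jk}=\frac{K_l(X_l^j,X_l^k)}{\sum_iK_l(X_l^j,X_l^i)}.\tag{4}$$

The *window* $K_l(x,x')=1_{\{|x-x'|<h\}}$ gives exactly the estimator (12)–(14) of Agarwal and Juneja [2015]. We do not treat their second upper estimator, which has a different denominator.

### 2.1. *Information exponents*

For $1\le v<T$ put

$$p_v(x)=\int K_v(x,x')f_v(x')\,dx',\qquad \lambda_v(x;x',y)=\frac{K_v(x,x')}{p_v(x)}\,\frac{f_v(x,y)}{f_v(x',y)},$$

and put $p_0=\lambda_0=1$. The function $\lambda_v(x;\cdot)$ is a probability density with respect to the law of $(Y_v,Y_{v+1})$. It describes a neighbor $x'$ of $x$ which moves as if it had started at $x$.

For $u\le v$ let $\lambda_{u,v}(x;\cdot)=\mathbb E[\lambda_v(Y_v;\cdot)\mid Y_u=x]$. With $Y'$ an independent copy of $Y$, define

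$$a_v=-\mathbb E\log p_v(Y_v),\qquad e_{u,v}=\mathbb E\big[(\lambda_{u,v}\log\lambda_{u,v})(Y_u;Y_v',Y_{v+1}')\big],\qquad c_v=e_{v,v}.$$

Jensen's inequality gives

$$0\le e_{0,v}\le e_{1,v}\le\dots\le e_{v,v}=c_v.\tag{5}$$

**Assumption 2.** The numbers $a_v$ and $c_v$ are finite for all $v<T$.

Let

$$H_v(x,x')=\int f_v(x,y)\log\frac{f_v(x,y)}{f_v(x',y)}\,dy.$$

For a window, $c_v-a_v$ is the mean of $H_v$ between $Y_v$ and a random neighbor of it.

Assumption 2 holds for windows under geometric Brownian motion, in price or in log-price coordinates. Indeed, $-\log p_v$ and $H_v$ grow at most quadratically in the log-prices, and a Gaussian variable conditioned on an event of probability $p$ has second moment $O(1+\log(1/p))$.

### 2.2. *The limiting contract*

Call a date $l<T$ *active* if $a_l<\alpha$, and *isolated* if $a_l>\alpha$. Date $0$ is active.

Let $S=\{v_1<\dots<v_s\}$ be a nonempty set of active dates in $[l,T)$. Let $u_1$ be the first active date at or after $l$. For $i>1$, let $u_i$ be the first active date after $v_{i-1}$. Define

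$$\sigma_l(S)=\sum_{i=1}^s(\alpha-e_{u_i,v_i}).\tag{6}$$

We call $\alpha$ *generic* if it differs from every $a_l$ and no $\sigma_l(S)$ vanishes. This excludes finitely many values. The *horizon* of date $l$ is

$$n(l)=1+\min\{\max S:\ \sigma_l(S)<0\},$$

with $n(l)=T+1$ if there is no such $S$. Thus $n(l)>l$. Horizons are nested.

**Lemma 1.** *If $l<m<n(l)$, then $n(m)\le n(l)$.*

Let $R(l)=\{l,n(l),n(n(l)),\dots\}$, where the list stops before reaching $T+1$. The *children* of a date $l<T$ are

$$\mathrm{ch}(l)=\{m\in R(l+1):\ m<n(l)\}.$$

By Lemma 1, the intervals $[m,n(m))$ with $m\in\mathrm{ch}(l)$ partition the dates strictly between $l$ and $n(l)$. Hence the dates form a forest with set of roots $R(0)$, and

$$R(l)=\{l\}\cup\big(R(l+1)\setminus\mathrm{ch}(l)\big).\tag{7}$$

An isolated date $l$ has $n(l)=n(l+1)$, so its only child is $l+1$.

Define functions $U_l$ of $(X_l,\dots,X_T)$ by $U_T=g_T$ and

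$$U_l=\begin{cases}\max\{g_l,\ U_{l+1}\}, & l\text{ isolated},\\[4pt] \max\Big\{g_l,\ \sum_{m\in\mathrm{ch}(l)}\mathbb E[U_m\mid X_l]\Big\}, & l\text{ active}.\end{cases}\tag{8}$$

They take values in $[0,T]$. The number $U_0$ is the price of a modified contract. At an isolated date the holder sees the next state before deciding. At an active date, a holder who declines the payoff receives one separate option for each child. Dates from $n(0)$ onwards play no part.

**Proposition 1.** *Under Assumptions 1 and 2, with weights (4) and generic $\alpha$,*

$$\mathbb E\min\{1,|\tilde V_0-U_0|\}=o(1),\qquad \mathbb E\tilde V_0=\sum_{m\in R(0)}\mathbb EU_m+o(1).$$

**Remark 1.** The idea is as follows. At an isolated date a typical node has no neighbor but itself. At an active date, nearly all the expected weight comes from neighbors whose move is typical for the node, and $e^{\sigma_l(S)d}$ is roughly the expected number of ways to find such paths at the dates in $S$. If this number is small, most nodes receive nothing from later dates and a few receive a huge amount. Taking the maximum with a bounded payoff keeps the payoff at the former nodes and the huge amount at the latter. The two values are therefore added.

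Put $\alpha_c=\max_{l<T}\max\{a_l,c_l\}$.

**Corollary 1.** *In the setting of Proposition 1, if $\alpha>\alpha_c$ then $\mathbb E|\tilde V_0-V_0|=o(1)$. If $\alpha<\alpha_c$, there is a contract, depending on at most one coordinate, for which $\tilde V_0-V_0$ converges in probability to a nonzero constant.*

## 3. Optimal Choice of Neighbors

We now allow arbitrary neighbor weights in (2). They may use any metric, bandwidth or number of neighbors. They may also depend on $d$, on the past of all paths and on the contract.

Define

$$\alpha_l^*=-\mathbb E\log\int e^{-H_l(Y_l,x')}f_l(x')\,dx',\qquad F=\{1\le l<T:\ \alpha<\alpha_l^*\}.$$

Let $U_T^F=g_T$ and

$$U_l^F=\begin{cases}\max\{g_l,\ U_{l+1}^F\}, & l\in F,\\ \max\{g_l,\ \mathbb E[U_{l+1}^F\mid X_l]\}, & l\notin F.\end{cases}$$

Then $U_0^F\ge V_0$ is the price with foresight at the dates in $F$. It is an information relaxation in the sense of Brown *et al.* [2010].

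**Proposition 2.** *Suppose that Assumption 1 holds.*

(i) *Uniformly over all contracts and all neighbor weights,*
$$\mathbb E\tilde V_0\ge U_0^F-o(1).$$

(ii) *If all $\alpha_l^*$ are finite and differ from $\alpha$, then the weights (4) with kernel $K_l^*=e^{-H_l}$ satisfy*
$$\mathbb E|\tilde V_0-U_0^F|=o(1).$$

One kernel therefore minimizes the asymptotic bias for all contracts at once. It also avoids the failures described in Sec. 2, since its limit in probability is never below the price.

**Corollary 2.** *Consider the Black–Scholes model with $d$ assets, any nonsingular covariance matrix, and exercise times $\Delta,2\Delta,\dots,T\Delta$. Let*

$$\alpha^*=\frac12\log T+\frac{T-1}{2T}.$$

*If $\alpha<\alpha^*$, there is a contract for which the bias of (3) stays bounded away from zero under every choice of neighbor weights. If $\alpha>\alpha^*$, the kernel $K^*$ gives $\mathbb E|\tilde V_0-V_0|=o(1)$.*

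This lower bound concerns weights of the form (2), and it does not extend to all mesh methods. To see this, let $I_l$ be the mutual information between $Y_l$ and $Y_{l+1}$. The next statement is a direct application of the argument of Chatterjee and Diaconis [2018].

**Proposition 3.** *Under Assumption 1, replace (2) by the average density weights $W_l^{jk}=f_l(X_l^j,X_{l+1}^k)/\sum_if_l(X_l^i,X_{l+1}^k)$. If $\alpha>\max_lI_l$, then $\mathbb E|\tilde V_0-V_0|=o(1)$.*

In the model of Corollary 2, $\max_lI_l=\frac12\log T$. Hence even the best neighbor weights need more paths than the average density mesh, by a factor of at least $e^{d(T-1)/(2T)-o(d)}$.

## 4. Examples

In Secs. 4.1–4.3, $Y$ is standard Brownian motion at integer times, so $H_l(x,x')=(x-x')^2/2$. The kernel is the window of Agarwal and Juneja [2015], and $\alpha$ is generic.

### 4.1. *Two exercise dates*

Put $b=\max\{c_1/2,\ e_{0,1}\}$. Proposition 1 gives Table 1.

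Table 1. Behavior of the estimator for $T=2$, up to $o(1)$.

| Range | $\tilde V_0$, in probability | $\mathbb E\tilde V_0$ |
|---|---|---|
| $\alpha<a_1$ | $\mathbb E\max\{g_1,g_2\}$ | $\mathbb E\max\{g_1,g_2\}$ |
| $a_1<\alpha<b$ | $\mathbb Eg_1$ | $\mathbb Eg_1+\mathbb Eg_2$ |
| $\max\{a_1,b\}<\alpha<c_1$ | $\mathbb Eg_1+\mathbb Eg_2$ | $\mathbb Eg_1+\mathbb Eg_2$ |
| $c_1<\alpha$ | $V_0$ | $V_0$ |

The difference $c_v-e_{0,v}$ is the mutual information between $x$ and $(x',y)$ when $x\sim f_v$ and $(x',y)$ has density $\lambda_v(x;\cdot)$. It is therefore at least $I_v>0$. Since also $a_1<c_1$, the third range is nonempty for every $h$.

As $h\to\infty$ we have $a_1\to0$, while

$$c_1\ge\tfrac12\mathbb E\big[(Y_1-Y_1')^2\,1_{\{|Y_1-Y_1'|<h\}}\big]\to1.$$

So all four ranges are nonempty for large finite $h$. As paths are added, the estimator passes from a valid upper bound to the lower bound $\mathbb Eg_1$, then to the sum of two European prices, and only then to the true price.

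### 4.2. *Three exercise dates*

For $h=\infty$ all dates are active, and the Gaussian relative entropies are

$$e_{u,v}=v-\tfrac12\log(v+1-u).$$

Substitution in (6) gives Table 2. There $V'=\mathbb E\max\{g_1,\mathbb E[g_2\mid X_1]\}$ is the price with the last date removed.

Table 2. Behavior of the estimator for $T=3$ and $h=\infty$, up to $o(1)$.

| Range of $\alpha$ | $\tilde V_0$, in probability |
|---|---|
| $(0,\ 1-\frac12\log2)$ | $\mathbb Eg_1$ |
| $(1-\frac12\log2,\ 1)$ | $\mathbb Eg_1+\mathbb Eg_2$ |
| $(1,\ 2-\frac12\log3)$ | $V'$ |
| $(2-\frac12\log3,\ 2-\frac12\log2)$ | $V'+\mathbb Eg_3$ |
| $(2-\frac12\log2,\ 2)$ | $\mathbb E\max\{g_1,\mathbb E[g_2+g_3\mid X_1]\}$ |
| $(2,\ \infty)$ | $V_0$ |

### 4.3. *Many exercise dates*

With many dates, the loss of the last payoff occurs at every fixed bandwidth and on most of the range below the threshold.

**Proposition 4.** *In the Brownian model, fix $0<h<\infty$ and $0<\epsilon<h^2/6$. As $T\to\infty$,*

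$$\alpha_c=\tfrac12\log(2\pi eT)-\log(2h)+\tfrac16h^2+o(1).$$

*There is $\alpha_0=\alpha_0(h,\epsilon)$ such that $n(0)\le T$ for every $T$ and every generic $\alpha\in(\alpha_0,\alpha_c-\epsilon)$.*

In this range take $g_T=1$ and all other payoffs zero. Then $V_0=\mathbb E\tilde V_0=1$, but $\tilde V_0\to0$ in probability as $d\to\infty$. The sample mean and standard deviation of any fixed number of replications also tend to zero. So the usual upper confidence limit covers the price with probability tending to zero.

### 4.4. *A stationary model*

Let $Y_1,\dots,Y_T$ be a stationary Gaussian autoregression with nonzero correlation, and use a window. For $l\ge1$, the numbers $a_l=a$, $e_{0,l}=\bar e$ and $c_l=c$ do not depend on $l$, and $\max\{a,\bar e\}<c$.

If $\alpha$ is slightly below $c$, then $n(l)=l+1$ for $l\ge1$, while

$$\sigma_0(S)\ge\alpha-\bar e-(T-1)(c-\alpha)>0$$

for every $S$. Every date $l\ge1$ is then a child of $0$, and $U_0=\sum_l\mathbb Eg_l$. For equal constant payoffs, the estimator converges to $T$ times the price.

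## 5. Conclusions and Directions for Further Research

For product models we have identified the high-dimensional limit of the likelihood ratio weighted nearest neighbor estimator, and the best asymptotic mean that any choice of neighbors can achieve. The kernel $e^{-H_l}$ attains this mean and remains an asymptotic upper bound in probability.

The results are asymptotic, and we have not estimated the error at a given finite $d$. We have also left open the behavior at the exceptional values of $\alpha$, the case of unbounded payoffs, and the regime in which $T$ grows with $d$.

## Appendix A

We use the following notation for weights of the form (2). Put $W_{l,m}=W_l\cdots W_{m-1}$, with $W_{l,l}$ the identity. For a random vector $z$, or a scalar if $l=0$, let

$$\|z\|_l=\mathbb E\big[W_{0,l}|z|\big],$$

where the absolute value is taken entrywise. Since the weights are nonnegative,

$$\|W_{l,m}z\|_l\le\|z\|_m.\tag{A.1}$$

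An index sequence $(j_l,\dots,j_m)$ determines a *spliced path* $\xi$, with $\xi_t=X_t^{j_t}$ for $l\le t\le m$ and $\xi_t=X_t^{j_m}$ for $t>m$. For bounded $\psi$,

$$\mathbb E\Big[\sum_{j_{l+1},\dots,j_m}\prod_{t=l}^{m-1}W_t^{j_tj_{t+1}}\,\psi(\xi)\ \Big|\ \mathcal F_l\Big]=\mathbb E\big[\psi(X_l,\dots,X_T)\mid X_l=X_l^{j_l}\big].\tag{A.2}$$

To see this, integrate out the dates backwards. At date $t$ the likelihood ratio turns the move of path $j_{t+1}$ into a move from $\xi_t$, and the $\pi_t^{j_tj_{t+1}}$ sum to one.

**Proof of Lemma 1.** We may assume $n(l)\le T$. Choose $S$ with $\max S=n(l)-1$ and $\sigma_l(S)<0$. Split it into $S_1=S\cap[l,m)$ and $S_2=S\cap[m,T)$, and note that $S_2$ is nonempty. With the convention $\sigma_l(\emptyset)=0$, (5) gives

$$\sigma_l(S)\ge\sigma_l(S_1)+\sigma_m(S_2).$$

Since $m<n(l)$, we have $\sigma_l(S_1)\ge0$. Hence $\sigma_m(S_2)<0$, and $n(m)\le n(l)$. □

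The proof of Proposition 1 rests on three lemmas. The first extends the truncation argument of Chatterjee and Diaconis [2018] to U-statistics. The presence of one condition for each subset parallels the small subgraph theorem of Bollobás [1981].

**Lemma A.1.** *Let $\omega_1,\dots,\omega_N$ be i.i.d. and independent of $\zeta$, where $N\ge2r$. Let $L=L(\zeta,\omega_1,\dots,\omega_r)\ge0$ satisfy $\mathbb E[L\mid\zeta]=1$, and put $d\mathbb Q=L\,d\mathbb P$. For nonempty $S\subset\{1,\dots,r\}$, let $L_S=\mathbb E[L\mid\zeta,(\omega_i)_{i\in S}]$. For a function $0\le\phi\le1$ of the same arguments as $L$, let $Z(\phi)$ be the average of $L\phi$ over all ordered $r$-tuples of distinct indices. Then, for every $\epsilon>0$,*

$$\mathbb E\big|Z(\phi)-\mathbb E[L\phi\mid\zeta]\big|\le C_r\sqrt\epsilon+2\sum_S\mathbb Q(L_S>\epsilon N^{|S|}),\tag{A.3}$$

*where $C_r$ depends only on $r$. Moreover, for each $S$,*

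$$\mathbb E\min\{1,Z(1)\}\le\epsilon+\mathbb Q(L_S\le N^{|S|}/\epsilon).\tag{A.4}$$

**Proof.** Let $G=L\phi\prod_S1_{\{L_S\le\epsilon N^{|S|}\}}$. Replacing $L\phi$ by $G$, both in the average and in its conditional mean, costs at most the last term of (A.3).

Take two tuples with exactly $s\ge1$ common indices. Given $\zeta$ and the common variables, their values of $G$ are independent, and each has conditional mean at most $\epsilon N^s$. Their product therefore has mean at most $\epsilon N^s\,\mathbb EG\le\epsilon N^s$. Such pairs form a fraction $O(N^{-s})$ of all pairs, and disjoint tuples are independent given $\zeta$. So the mean conditional variance of the average of $G$ is $O(\epsilon)$. This proves (A.3).

For (A.4), the tuples with $L_S\le N^{|S|}/\epsilon$ contribute the last term to the mean of $Z(1)$. The variable $L_S$ has mean one and depends on only $|S|$ indices. By Markov's inequality and a union bound, some other tuple exists with probability at most $\epsilon$. □

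The second lemma removes the random denominators in (4). It uses size-biasing along a distinguished path, as in Lyons *et al.* [1995] and Andrieu *et al.* [2010]. For $J=(j_1,\dots,j_m)$ put

$$w(J)=\frac1M\prod_{t=1}^{m-1}W_t^{j_tj_{t+1}}.$$

Call $J$ *regular* if $j_{t+1}=j_t$ at every isolated $t<m$, and $j_{t+1}\notin\{j_1,\dots,j_t\}$ at every active $t<m$. We say that path $j_{t+1}$ is *entered* at the active date $t$. Define

$$w^\circ(J)=1_{\{J\text{ regular}\}}\prod_{t<m,\ t\text{ active}}\frac1M\,\lambda_t(\xi_t;X_t^{j_{t+1}},X_{t+1}^{j_{t+1}}).$$

A regular $J$ uses $r$ distinct paths, where $r$ is the number of active dates before $m$. Then $d\mathbb Q_J=M^rw^\circ(J)\,d\mathbb P$ is a probability measure. Under it the used paths are generated one after another, and the path entered at $t$ has conditional density $\lambda_t(\xi_t;\cdot)$ with respect to the law of $X$. Consequently:

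- the spliced path $\xi$ has the law of $X$;
- the $d$ coordinates of the family of used paths are i.i.d.;
- the unused paths are independent copies of $X$, independent of the used paths.

**Lemma A.2.** *In the setting of Proposition 1, for every $m\le T$,*

$$\mathbb E\sum_J|w(J)-w^\circ(J)|\to0.$$

**Proof.** Fix a regular $J$. By symmetry the choice does not matter. With $D_t=\sum_kK_t(\xi_t,X_t^k)$ we have, $\mathbb Q_J$-almost surely,

$$\frac{w(J)}{w^\circ(J)}=\prod_{1\le t<m,\ t\text{ active}}\frac{Mp_t(\xi_t)}{D_t}\ \prod_{t<m,\ t\text{ isolated}}\frac1{D_t}.$$

We show that each factor tends to one in $\mathbb Q_J$-probability. By the law of large numbers, $d^{-1}\log(Mp_t(\xi_t))\to\alpha-a_t$. Given $\xi_t$, the contribution of the unused paths to $D_t$ has mean $(M-r)p_t(\xi_t)$. Its variance is at most its mean, because $K_t\le1$.

If $t$ is active, this mean tends to infinity, and the used paths contribute at most $T$. Hence $D_t/(Mp_t(\xi_t))\to1$.

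If $t$ is isolated, the contribution of the unused paths tends to zero, and path $j_t$ contributes one. Consider another used path $k$. If $\xi$ left it before date $t$, it has since moved independently of $\xi$. If it is entered after date $t$, its position at $t$ is drawn from a positive backward transition density. In both cases each coordinate of $(\xi_t,X_t^k)$ has a positive density on $E^2$. Since $a_t>0$, we have $K_t<1$ on a set of positive measure. Thus the mean of $K_t(\xi_t,X_t^k)$ is $\rho^d$ for some $\rho<1$, and $D_t\to1$.

It follows that

$$\mathbb E\sum_J(w^\circ(J)-w(J))_+\le\mathbb E_{\mathbb Q_J}\big(1-w(J)/w^\circ(J)\big)_+\to0.$$

The expected total masses of $w$ and $w^\circ$ are $1$ and $1-o(1)$. This completes the proof. □

**Lemma A.3.** *In the setting of Proposition 1, let $l<m\le T$. The following limits hold uniformly over functions $\phi$ of $(X_m,\dots,X_T)$ with values in $[0,1]$.*

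(a) *If $l$ is isolated and $m=l+1$, then $\|W_l\phi-\phi\|_l\to0$.*

(b) *If $l$ is active and $m<n(l)$, then $\|W_{l,m}\phi-\mathbb E[\phi\mid X_l]\|_l\to0$.*

(c) *If $m\ge n(l)$, then $\|\min\{1,W_{l,m}1\}\|_l\to0$.*

**Proof.** Let $I=(j_1,\dots,j_l)$ range over initial segments, the empty segment having weight one. Write $J\succ I$ for the extensions of $I$ to length $m$. The three norms have the form

$$\mathbb E\sum_I\Big|\sum_{J\succ I}w(J)\phi^{j_m}-w(I)z^{j_l}\Big|\qquad\text{or}\qquad\mathbb E\sum_I\min\Big\{w(I),\sum_{J\succ I}w(J)\Big\},$$

where $0\le z\le1$. By Lemma A.2 we may replace $w$ by $w^\circ$. The expression for (a) then vanishes.

For (b) and (c), symmetry reduces the sum to an expectation under $\mathbb Q_I$ for one regular $I$. We apply Lemma A.1 with $\mathbb Q_I$ as the base measure. Let $\zeta$ consist of the paths used by $I$, and let the $\omega_i$ be the remaining $N=M-O(1)$ paths. Index the positions of a tuple by the active dates in $[l,m)$, and let $L$ be the product of the factors $\lambda_t$ at these dates. Then

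$$\sum_{J\succ I}\frac{w^\circ(J)}{w^\circ(I)}\,\phi^{j_m}=(1+o(1))Z(\phi),$$

with a deterministic factor $1+o(1)$. The measure $\mathbb Q$ of Lemma A.1 is $\mathbb Q_J$. For active $l$, the conditional mean of $L\phi$ given $\zeta$ is $\mathbb E[\phi\mid X_l=\xi_l]$.

It remains to find $L_S$ for $S=\{v_1<\dots<v_s\}$. It is the conditional density, given $\zeta$, of the paths entered at these dates. Condition on $\zeta$ and, if $i>1$, on all paths entered up to date $v_{i-1}$. The spliced path is then known up to date $u_i$, and afterwards it moves as the Markov chain started from $\xi_{u_i}$. So the path entered at $v_i$ has conditional density $\lambda_{u_i,v_i}(\xi_{u_i};\cdot)$. The point $\xi_{u_i}$ is determined by the path entered at $v_{i-1}$, or by $\zeta$ if $i=1$. Therefore

$$L_S=\prod_{i=1}^s\lambda_{u_i,v_i}\big(\xi_{u_i};X_{v_i}^{j_{v_i+1}},X_{v_i+1}^{j_{v_i+1}}\big).$$

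Under $\mathbb Q_J$, $\log L_S$ is a sum of $d$ i.i.d. terms. They are integrable by (5) and Assumption 2, and have mean $\sum_ie_{u_i,v_i}$. Hence

$$d^{-1}\log(N^{|S|}/L_S)\to\sigma_l(S)\quad\text{in }\mathbb Q_J\text{-probability}.$$

If $m<n(l)$, all these limits are positive, and (A.3) gives (b) on letting $d\to\infty$ and then $\epsilon\to0$. If $m\ge n(l)$, one limit is negative, and (A.4) gives (c) in the same way. □

**Proof of Proposition 1.** Put $\mathcal V_l=\sum_{m\in R(l)}W_{l,m}U_m$. We prove by backward induction that

$$\|\tilde V_l-\mathcal V_l\|_l=o(1).\tag{A.5}$$

For $l=T$ the two vectors are equal. For $l<T$, (7) gives $W_l\mathcal V_{l+1}=A+B$ and $\mathcal V_l=U_l+B$, where

$$A=\sum_{m\in\mathrm{ch}(l)}W_{l,m}U_m,\qquad B=\sum_{m\in R(l)\setminus\{l\}}W_{l,m}U_m.$$

For $A,B\ge0$ and $0\le g\le1$,

$$0\le\max\{g,A\}+B-\max\{g,A+B\}\le\min\{1,B\}.\tag{A.6}$$

Together with (3) and (A.1), this yields

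$$\|\tilde V_l-\mathcal V_l\|_l\le\|\tilde V_{l+1}-\mathcal V_{l+1}\|_{l+1}+\|\max\{g_l,A\}-U_l\|_l+\|\min\{1,B\}\|_l.$$

The second term is $o(1)$ by (8) and Lemma A.3(a) or (b), applied to $U_m/T$. Every date in the sum defining $B$ is at least $n(l)$, so the third term is $o(1)$ by Lemma A.3(c). This proves (A.5).

At $l=0$ we obtain $\mathbb E|\tilde V_0-U_0-B|=o(1)$ and $\mathbb E\min\{1,B\}=o(1)$. By (A.2), $\mathbb EB=\sum_{m\in R(0)\setminus\{0\}}\mathbb EU_m$. Both assertions follow. □

**Proof of Corollary 1.** If $\alpha>\alpha_c$, all dates $l<T$ are active, and all $\sigma_l(S)$ are positive by (5). Then $\mathrm{ch}(l)=\{l+1\}$ and $R(0)=\{0\}$. So $U_0=V_0$, and (A.5) gives the claim.

If $\alpha<\alpha_c$, one of three cases occurs.

*Case 1: $n(0)\le T$.* Take $g_T=1$ and all other payoffs zero. Then $U_0=0$ and $V_0=1$.

*Case 2: $n(0)=T+1$ and some active $l$ has $c_l>\alpha$.* The forest is a single tree, in which both $l$ and $T$ are leaves. Take $g_1=\dots=g_T=1$. Then $U_0$ is the number of leaves, so $U_0\ge2$, while $V_0=1$.

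*Case 3: every active $l$ has $c_l<\alpha$.* The tree is the chain $0,1,\dots,T$, and some date $l$ is isolated. Take $g_l=1/2$, let $g_{l+1}$ indicate that the first coordinate exceeds a fixed point of $E$, and let all other payoffs vanish. Since $0<\mathbb E[g_{l+1}\mid X_l]<1$,

$$U_0=\mathbb E\max\{\tfrac12,g_{l+1}\}>\mathbb E\max\{\tfrac12,\mathbb E[g_{l+1}\mid X_l]\}=V_0.\tag{A.7}$$

In each case $U_0-V_0$ does not depend on $d$. □

For arbitrary neighbor weights we need one more lemma. Let $O_t^j=\sum_{k\ne j}W_t^{jk}$ be the total weight that node $j$ gives to other paths.

**Lemma A.4.** *Under Assumption 1, if $t\in F$ then $\|\min\{1,O_t\}\|_t\to0$, uniformly over all neighbor weights.*

**Proof.** For $0<\theta<1$ let

$$K_\theta(x,x')=\Big(\int f_t(x,y)^\theta f_t(x',y)^{1-\theta}\,dy\Big)^{1/(1-\theta)}.$$

Then $-\log K_\theta$ is the Rényi divergence of order $\theta$. It is nonnegative and increases to the relative entropy $H_t$ as $\theta\uparrow1$ (van Erven and Harremoës [2014]). By monotone convergence we can fix $\theta$ such that

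$$-\mathbb E\log\int K_\theta(Y_t,x')f_t(x')\,dx'>\alpha.\tag{A.8}$$

Subadditivity of $x^\theta$ and Hölder's inequality give

$$\mathbb E[(O_t^j)^\theta\mid\mathcal F_t]\le\sum_{k\ne j}(\pi_t^{jk})^\theta K_\theta(X_t^j,X_t^k)^{1-\theta}\le\Big(\sum_{k\ne j}K_\theta(X_t^j,X_t^k)\Big)^{1-\theta}.$$

Give the paths and the sequence $J=(j_1,\dots,j_t)$ the joint law $w(J)\,d\mathbb P$, which has mass one by (A.2). Since $w(J)$ is $\mathcal F_t$-measurable, it suffices to show that $\sum_{k\ne j_t}K_\theta(\xi_t,X_t^k)\to0$ in probability under this law.

Under this law $j_1$ is uniform. At each date $1\le s<t$, the index $j_{s+1}$ is selected with probabilities $\pi_s^{j_s\,\cdot}$. The selected path moves from $\xi_s$, and every other path moves from its own position.

We can realize this law as follows. Take independent copies $\xi,\bar X^1,\dots,\bar X^M$ of $X$. For each $1\le s<t$, take a further chain $\eta^s$ which starts from $\xi_s$ at date $s$ and moves independently. Path $k$ follows $\bar X^k$ until it is first selected. It follows $\xi$ while it is selected. If it is dropped at date $s$, it follows $\eta^s$ until it is selected again. At each step different paths use different chains, so the transitions have the required law. Whatever the weights are,

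$$\sum_{k\ne j_t}K_\theta(\xi_t,X_t^k)\le\sum_{k=1}^MK_\theta(\xi_t,\bar X_t^k)+\sum_{s=1}^{t-1}K_\theta(\xi_t,\eta_t^s).$$

The conditional mean of the first sum on the right, given $\xi_t$, tends to zero in probability by (A.8) and the law of large numbers. Each coordinate of $(\xi_t,\eta_t^s)$ has a positive density, and $K_\theta<1$ on a set of positive measure by (A.8). So each term of the second sum has an exponentially small mean. □

**Proof of Proposition 2.** (i) We show by backward induction that

$$\mathbb E[\tilde V_l\mid\mathcal F_l]\ge\mathbb E[U_l^F\mid X_l]-\varepsilon_l,\qquad\varepsilon_l\ge0,\quad\|\varepsilon_l\|_l=o(1).\tag{A.9}$$

This is clear for $l=T$. For $l\notin F$, it follows from the case $l+1$ by Jensen's inequality, (A.1) and (A.2).

Let $l\in F$, and let $b$ be the first later date outside $F$. Then $U_b^F$ is a function of $X_b$. Put $\gamma_i=g_i$ for $l\le i<b$ and $\gamma_b=U_b^F$, so that $U_l^F=\max_{l\le i\le b}\gamma_i$. Define

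$$z_b=\gamma_b,\qquad z_i=\max\{\gamma_i,W_iz_{i+1}\}.$$

Each entry of $\tilde V_l$ is a convex nondecreasing function of $\tilde V_b$, with $\mathcal F_b$-measurable coefficients. Jensen's inequality and (A.9) at date $b$ therefore give

$$\mathbb E[\tilde V_l\mid\mathcal F_b]\ge z_l-W_{l,b}\,\varepsilon_b.\tag{A.10}$$

For a path $\xi$, let $\tau_i(\xi)$ be the first maximizer of $\gamma_m(\xi_m)$ over $m\in[i,b]$. With $j_i=j$, put

$$G_i^j=\sum_{m=i}^b\ \sum_{j_{i+1},\dots,j_m}\ \prod_{t=i}^{m-1}W_t^{j_tj_{t+1}}\ \gamma_m(\xi_m)\,1_{\{\tau_i(\xi)=m\}}.$$

Then $G_b=z_b$, and (A.2) gives $\mathbb E[G_l\mid\mathcal F_l]=\mathbb E[U_l^F\mid X_l]$.

Let $B_i^j$ be the sum of the products of weights over all nonconstant sequences appearing in $G_i^j$. We claim that

$$G_i\le\max\{\gamma_i,W_iG_{i+1}\}+\min\{1,B_i\}.\tag{A.11}$$

If $\tau_i(\xi)=m>i$, then also $\tau_{i+1}(\xi)=m$. So the terms of $G_i^j$ with $m>i$ sum to at most $(W_iG_{i+1})^j$. This proves (A.11) when $\tau_i(X^j)>i$, since the term $m=i$ is then zero. When $\tau_i(X^j)=i$, the constant sequences with $m>i$ contribute nothing. The terms with $m>i$ then also sum to at most $B_i^j$, and (A.11) follows from (A.6) with $A=0$.

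Iterating (A.11) gives

$$\|(G_l-z_l)_+\|_l\le\sum_{i=l}^{b-1}\|\min\{1,B_i\}\|_i.\tag{A.12}$$

Classify a nonconstant sequence by the date $t$ at which it first leaves path $j$. With $q_{i,t}^j=\prod_{s=i}^{t-1}\pi_s^{jj}$,

$$B_i^j=\sum_{i\le t<m\le b}q_{i,t}^j\sum_{k\ne j}W_t^{jk}(W_{t+1,m}1)^k.$$

The function $\min\{1,\cdot\}$ is subadditive and concave, and $W_{t+1,m}1$ has conditional mean one given $\mathcal F_{t+1}$. With products taken entrywise, this gives

$$\|\min\{1,B_i\}\|_i\le T\sum_{t=i}^{b-1}\|\min\{1,q_{i,t}O_t\}\|_i.$$

For $0\le q\le1$ and $\delta>0$ we have $\min\{1,qO\}\le\delta O+\delta^{-1}q\min\{1,O\}$. Also $\|O_t\|_i\le1$ and $W_{0,i}^j\,q_{i,t}^j\le W_{0,t}^j$. Hence

$$\|\min\{1,q_{i,t}O_t\}\|_i\le\delta+\delta^{-1}\|\min\{1,O_t\}\|_t.$$

Every $t$ here lies in $F$. By Lemma A.4, and since $\delta$ is arbitrary, the right side of (A.12) is $o(1)$. Taking conditional expectations given $\mathcal F_l$ in (A.10) now proves (A.9). The case $l=0$ is assertion (i).

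(ii) For $K_l^*=e^{-H_l}$, the mean of $\log\lambda_l(x;x',y)$ over $y\sim f_l(x,\cdot)$ equals $-\log p_l(x)$ whenever $K_l^*(x,x')>0$. Therefore $a_l=c_l=\alpha_l^*$, and Assumption 2 holds. The isolated dates are exactly those in $F$. Every active date has $c_l<\alpha$, so all $\sigma_l(S)$ are positive by (5). Thus $\alpha$ is generic, $R(0)=\{0\}$ and $U_0=U_0^F$. The assertion follows from (A.5). □

**Proof of Corollary 2.** A date-dependent affine change of the log-prices turns the process into standard Brownian motion at integer times. This change preserves the likelihood ratios, the class of contracts and the class of neighbor weights. Now $H_l(x,x')=(x-x')^2/2$, and

$$\int e^{-H_l(x,x')}f_l(x')\,dx'=(1+l)^{-1/2}e^{-x^2/(2(1+l))}.$$

Hence $\alpha_l^*=\frac12\log(1+l)+\frac{l}{2(1+l)}$, whose maximum over $l<T$ is $\alpha^*$.

If $\alpha>\alpha^*$, then $F$ is empty and Proposition 2(ii) applies. If $\alpha<\alpha^*$, then $T-1\in F$. Apply Proposition 2(i) to the contract in (A.7) with $l=T-1$. □

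**Proof of Proposition 3.** The columns of each $W_l$, $l\ge1$, now sum to one, so $W_{0,l}=W_0$. From (1) and (3),

$$\mathbb E|\tilde V_0-V_0|\le M^{-1/2}+\sum_{l=1}^{T-1}\mathbb E\big|(W_lV_{l+1})^1-\mathbb E[V_{l+1}\mid X_l=X_l^1]\big|.$$

Given $\mathcal F_l$, the variable $(W_lV_{l+1})^1$ is a sum of independent terms, and its mean is the conditional expectation displayed. Its mean conditional variance is at most

$$\mathbb E\,\frac{f_l(X_l^1,X_{l+1}^1)}{\sum_if_l(X_l^i,X_{l+1}^1)}.$$

Divide the numerator and the denominator by $f_{l+1}(X_{l+1}^1)$. The numerator becomes $e^{I_ld+o(d)}$ in probability. The denominator exceeds $M/2$ with probability tending to one. This follows from (A.3) with $r=1$, $\zeta=X_{l+1}^1$ and the variables $X_l^i$, $i\ne1$. The ratio is at most one and tends to zero in probability, so its mean tends to zero. □

**Proof of Proposition 4.** We have

$$p_l(x)=f_l(x)\int_{-h}^he^{-xu/l-u^2/(2l)}\,du.$$

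Since $\mathbb E|Y_l|/l\to0$, it follows that $a_l=\frac12\log(2\pi el)-\log(2h)+o(1)$ as $l\to\infty$. The displacement of a random neighbor converges in law to the uniform distribution on $(-h,h)$, so $c_l-a_l\to h^2/6$. This gives the formula for $\alpha_c$.

Let $L$ be the first integer with $c_L>\alpha+\epsilon$. It does not depend on $T$, and $L<T$ whenever $\alpha<\alpha_c-\epsilon$. As $\alpha\to\infty$ we have $L\to\infty$, $c_L=\alpha+\epsilon+o(1)$ and $\alpha=\frac12\log L+O(1)$.

Let $S$ consist of the integers in $[e^{-\epsilon}L,L]$. For large $\alpha$, every $l\in S$ satisfies

$$a_l\le\alpha+\epsilon-\tfrac16h^2+o(1)<\alpha,\qquad c_l\ge\alpha+\tfrac13\epsilon.$$

Thus $S$ is a set of consecutive active dates, and

$$\sigma_0(S)\le\alpha-\tfrac13\epsilon\,(|S|-1).$$

This is negative for large $\alpha$, because $|S|$ grows linearly in $L$. Hence $n(0)\le L+1\le T$. □

## References

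Agarwal, A. and Juneja, S. [2015] Nearest neighbor based estimation technique for pricing Bermudan options, *Int. Game Theory Rev.* **17**(1), 1540002.

Andrieu, C., Doucet, A. and Holenstein, R. [2010] Particle Markov chain Monte Carlo methods, *J. R. Stat. Soc. B* **72**(3), 269–342.

Avramidis, A. N. and Matzinger, H. [2004] Convergence of the stochastic mesh estimator for pricing Bermudan options, *J. Comput. Financ.* **7**(4), 73–91.

Belomestny, D., Kaledin, M. and Schoenmakers, J. [2020] Semitractability of optimal stopping problems via a weighted stochastic mesh algorithm, *Math. Financ.* **30**(4), 1591–1616.

Bengtsson, T., Bickel, P. and Li, B. [2008] Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems, *IMS Collections* **2**, 316–334.

Biroli, G. and Mézard, M. [2024] Kernel density estimators in large dimensions, arXiv:2408.05807.

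Bollobás, B. [1981] Threshold functions for small subgraphs, *Math. Proc. Cambridge Philos. Soc.* **90**(2), 197–206.

Broadie, M. and Glasserman, P. [2004] A stochastic mesh method for pricing high-dimensional American options, *J. Comput. Financ.* **7**(4), 35–72.

Brown, D. B., Smith, J. E. and Sun, P. [2010] Information relaxations and duality in stochastic dynamic programs, *Oper. Res.* **58**(4), 785–801.

Chatterjee, S. and Diaconis, P. [2018] The sample size required in importance sampling, *Ann. Appl. Probab.* **28**(2), 1099–1135.

Derrida, B. [1981] Random-energy model: An exactly solvable model of disordered systems, *Phys. Rev. B* **24**, 2613–2626.

Lyons, R., Pemantle, R. and Peres, Y. [1995] Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes, *Ann. Probab.* **23**(3), 1125–1138.

van Erven, T. and Harremoës, P. [2014] Rényi divergence and Kullback–Leibler divergence, *IEEE Trans. Inf. Theory* **60**(7), 3797–3820.

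Zavatone-Veth, J. A. and Pehlevan, C. [2024] Nadaraya–Watson kernel smoothing as a random energy model, arXiv:2408.03769.
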